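# Recovery Bounds for Metric Learning with One Preference Comparison per User

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a Mahalanobis metric shared by many users can be learned when each user has an unknown ideal point and answers very few preference questions. For items in general position in $\mathbb R^d$, known methods for full-rank metrics need order $d$ comparisons per user, and Wang, So and Vinayak (2024) showed that fewer answers are consistent with every such metric. We show that this obstacle disappears when questions are assigned at random. Adapting an idea of Galanti, György and Hutter (2022), we treat the users as data points and never estimate any one of them.

For smoothed items, if a constant fraction of the comparisons are close calls, one binary answer from each of $O(dr/\varepsilon^2)$ users recovers a rank-$r$ metric to Frobenius error $\varepsilon$. The algorithm runs in polynomial time when the item distribution is known. Up to a logarithm, the same number of users suffices for a fixed catalog from an unknown distribution and an adversarial pool of users. The rate is optimal in $d$, $r$ and $\varepsilon$, even for a learner who is told every ideal point.

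## 1 Introduction

Recommendation, survey design and the alignment of generative models all rely on people choosing between two items. The items usually come with pretrained embeddings, but Euclidean distance between embeddings need not reflect human judgment. The ideal point model accounts for this. Each user prefers the item closer to a personal ideal point, and closeness is measured in an unknown Mahalanobis metric common to all users.

Xu and Davenport (2020) proposed learning the metric and an ideal point together. Canal et al. (2022) showed that the cost of the metric can be shared, so that $\Theta(d+d^2/n)$ comparisons from each of $n$ users suffice. However, embeddings have hundreds of dimensions, and a typical user answers only a handful of questions.

Wang et al. (2024) therefore asked whether a large pool of users can reveal the metric with $o(d)$ comparisons each. They gave a positive answer for items that cluster in low-dimensional subspaces. For items in general position, they showed that any positive definite metric explains the answers exactly once suitable ideal points are chosen. To our knowledge, no recovery guarantee for such items has been available in this regime.

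**Contributions.** Galanti et al. (2022) proved transfer bounds that stay meaningful with a constant number of examples per target class. They regard the classes as random data points, represent each by a small sample, and control a nearest class-center rule through a normalized variance. We follow this plan with users in place of classes.

One answer says almost nothing about the user who gave it. Averaged over users, however, the two possible answers have class centers that differ in a direction determined by the metric alone (Lemma 5). These directions determine the metric stably, whatever its rank or condition number (Lemma 6). A normalized variance controls the strength of the signal (Lemma 10).

This yields recovery from one comparison per user (Theorems 1 and 2) at the optimal rate (Theorem 3). The distributions of ideal points and response noise are unknown and nonparametric. We have not optimized the dependence on the remaining parameters, which is polynomial but large.

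### 1.1 Related Work

**Metric learning from preferences.** Xu and Davenport (2020) and Canal et al. (2022) fit a parameter vector for every user, and the latter also treat low-rank metrics. Wang et al. (2024) fit such vectors within subspaces. Our bounds contain no per-user term and need no subspace structure. Tatli et al. (2024) estimate a population of ideal points from few queries when the metric is known.

**Few samples from many sources.** Treating incidental parameters as random goes back to Kiefer and Wolfowitz (1956). Ichimura and Thompson (1998) and Gautier and Kitamura (2013) estimate the law of the coefficients in binary choice models. We avoid estimating that law. Aliakbarpour et al. (2024) show that distribution-free metalearning of halfspaces over a $k$-dimensional representation needs $k+2$ samples per task. In their setting the input distribution may depend on the task.

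**Techniques.** Lemma 5 is a conditional form of the score identity used for single-index models (Stoker, 1986; Plan and Vershynin, 2013). Our update resembles the rule of Oja (1982), with the step sizes of Lacoste-Julien et al. (2012). Theorem 2 uses tests between convex hypotheses, following Le Cam (1973) and Birgé (1983). Using unobserved oracle weights to certify a design is an idea familiar from minimax linear estimation (Hirshberg and Wager, 2021).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We let $\operatorname{sym}(X)=(X+X^\top)/2$, and $[X]_+$ is the positive part of a symmetric matrix. The standard normal density is $\varphi$, and $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Problem Setup

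Preferences do not determine the scale of a metric, so we work with
$$\mathcal M_r=\{M\in\mathbb R^{d\times d}: M\succeq0,\ \operatorname{rank}M\le r,\ \|M\|_F=1\},\qquad 1\le r\le d .$$

A *question* is a pair of items $(x,x')$. We use the coordinates $v=(x-x')/\sqrt2$ and $z=(x+x')/\sqrt2$. A *user* is a pair $(u,\xi)$, consisting of an ideal point $u\in\mathbb R^d$ and a noise term $\xi\in\mathbb R$. With $\|a\|_M^2=a^\top Ma$, the user's *gap* and *answer* are
$$G=\tfrac12\big(\|x-u\|_M^2-\|x'-u\|_M^2\big)+\xi=\langle Mv,\,z-\sqrt2u\rangle+\xi,\qquad y=\operatorname{sign}(G). \tag{1}$$

A *population* $\mathcal D$ is an arbitrary joint law of $(u,\xi)$. This covers noiseless answers, position bias, and logistic noise with a different temperature for each user. The learner observes only questions and answers. Users are independent of the questions they receive, which the learner can ensure by random assignment.

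**Item distributions.** We model general position by smoothing. A law $Q$ of questions is *$K$-smoothed* if
$$(x,x')=(\bar x+g,\ \bar x'+g'),\qquad \mathbb E\,e^{\langle a,v\rangle}\le e^{K\|a\|^2/2}\quad\text{for all }a,$$
where $(\bar x,\bar x')$ has any joint law and $g,g'\sim N(0,I)$ are independent of it and of each other. Then $K\ge1$ and $\mathbb E\,vv^\top\preceq KI$. Examples include independent standard Gaussian items ($K=1$), Gaussian mixtures, and discrete attributes with Gaussian jitter. Such items are almost surely in general position.

We define
$$\zeta=(g+g')/\sqrt2,\qquad s=\mathbb E[\zeta\mid x,x'],\qquad e_A=Av/\|Av\|\quad(A\in\mathcal M_d).$$
The vector $s$ is the negative gradient in $z$ of the log-density of $Q$. For standard Gaussian items, $s=z$.

## 3 Close Calls

Some assumption on the users is needed, since a user with a huge bias $\xi$ almost always gives the same answer. We use two quantities.

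**Close-call rate.** A comparison is a *close call* if $|G|\le\|Mv\|$. Without noise, this says that the ideal point is within distance $1/\sqrt2$ of the hyperplane of indifference. We write
$$\operatorname{cc}(M,\mathcal D)=\Pr\big[\,|G|\le\|Mv\|\,\big].$$
This rate is positive for every population.

**Normalized variance.** A more familiar quantity is $V(M,\mathcal D)=\mathbb E[G^2]/\|M\|_F^2$. It plays the role that the class-distance normalized variance plays in Galanti et al. (2022). Lemma 10 shows that bounded $V$ implies a constant close-call rate. For standard Gaussian items,
$$V=1+2\,\mathbb E\|Mu\|^2+\mathbb E\,\xi^2. \tag{2}$$
In particular, $V\le 3+\mathbb E\xi^2$ whenever $\mathbb E\,uu^\top\preceq I$. The ideal points may thus be as widely spread as the items, in any dimension.

Throughout, $\beta\in(0,1]$ is a known lower bound on the close-call rate, and
$$\gamma=c_0\,\beta^{10}/K^2$$
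for a sufficiently small absolute constant $c_0$.

## 4 Recovery Bounds for Metric Learning

The negative result of Wang et al. (2024) rests on the following observation. Suppose a user answers at most $d$ questions with linearly independent vectors $v$. Then, for any positive definite $M'$, equation (1) can be solved for an ideal point that reproduces all of that user's gaps under $M'$.

These substitute ideal points depend on the questions that their owners received. Under random assignment the true ideal points do not, and our estimators exploit this difference.

The first estimator uses the matrix
$$H_A=y\,\min\{1,\|Av\|\}\,(I-e_Ae_A^\top)\,s\,v^\top,$$
which is computed from one answer and a candidate metric $A$.

**Algorithm 1.** Let $n_0=\lfloor n/2\rfloor$.

1. Let $\hat S$ be the average of $y\,s\,v^\top$ over the first $n_0$ users. Let $P$ be the projector onto its top $r$ left singular vectors.
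2. Set $A_1=P/\sqrt r$. For $t=1,\dots,n_0$, compute $H_{A_t}$ from a new user and set
$$X_t=A_t+\frac{2}{\gamma(t+1)}\,P\operatorname{sym}(H_{A_t})P,\qquad A_{t+1}=\frac{[X_t]_+}{\|[X_t]_+\|_F}.$$
3. Output $\hat M=A_{n_0+1}$.

**Theorem 1.** *Let $Q$ be $K$-smoothed, $M\in\mathcal M_r$ and $\operatorname{cc}(M,\mathcal D)\ge\beta$. Suppose that $n\ge2$ independent users from $\mathcal D$ each answer one independent question from $Q$. Then Algorithm 1 satisfies*
$$\mathbb E\|\hat M-M\|_F^2\le \frac{CK^3}{\gamma^4}\cdot\frac{dr}{n}.$$

For constant $K$ and $\beta$, error $\varepsilon$ is reached with $O(dr/\varepsilon^2)$ users. There is no logarithmic factor and no dependence on the eigenvalues of $M$. Given the vectors $s$, the running time is polynomial.

Theorem 1 has two limitations. Computing $s$ requires knowing $Q$, and the users must be chosen independently of the items. The next result removes both. It fixes the catalog first and lets an adversary choose the metric and the users afterwards. A *pool* is a list of users, which we identify with its uniform distribution.

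**Theorem 2.** *Let $n\ge2$ and $\delta\in(0,1)$. There is an estimator that needs only the parameters $r,K,\beta,\delta$ and has the following property. Draw $n$ questions independently from any $K$-smoothed $Q$. With probability at least $1-\delta$, the following holds simultaneously for all $M\in\mathcal M_r$ and all pools $\mathcal D$ of $n$ users with $\operatorname{cc}(M,\mathcal D)\ge\beta$.*

*If users are matched to questions by a uniformly random bijection, then with probability at least $1-\delta$ over the bijection,*
$$\|\hat M-M\|_F^2\le\frac{CK}{\gamma^2}\cdot\frac{dr\log n+\log(1/\delta)}{n}.$$

Here the items are fixed and in general position, the users are fixed, and each answers once. The impossibility theorem of Wang et al. applies to every individual matching. Nevertheless, for every admissible pool, almost all matchings reveal the metric. We do not claim that this estimator is computationally efficient.

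**Theorem 3.** *Let $d\ge2$, and suppose that $T$ comparisons are made on independent standard Gaussian items. In each of the following settings, every estimator has $\mathbb E\|\hat M-M\|_F^2\ge c\min\{1,dr/T\}$ on some instance with $M\in\mathcal M_r$ and $V=2$.*

*(a) All ideal points are known, and each comparison has independent $N(0,1)$ noise.*

*(b) The rank bound is $r=d$, there is no noise, the gaps $G$ themselves are revealed, and each user answers a prescribed number of questions that is at most $d/2$.*

By part (a), not knowing the ideal points costs only a constant factor in the minimax risk when $K$ and $\beta$ are fixed. By part (b), asking each user up to $d/2$ questions does not reduce the order of the total number needed, even with exact real-valued answers.

Smoothing is used for the rates. Identification holds for any item density.

**Proposition 4.** *Suppose that under $\mathcal D$ the law of $\xi$ given $u$ has full support. Let $M,M'\in\mathcal M_d$. If $(M,\mathcal D)$ and $(M',\mathcal D')$ give the same answer probabilities on a set of questions of positive Lebesgue measure, then $M=M'$.*

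## 5 Main Components of the Analysis

We state the main lemmas and then derive the theorems in Section 5.5. The lemmas are proved in the appendices. In all of them, $Q$ is $K$-smoothed.

### 5.1 Averaging over Users

It is convenient to let the metric be random too. A *respondent* is a triple $\theta=(B,u,\xi)$ with $B\in\mathcal M_r$. Its answer $y_\theta$ and its close calls are defined with $B$ in place of $M$.

**Lemma 5.** *Let $\theta=(B,u,\xi)$ be a random respondent, independent of $(\bar x,\bar x',g,g')$. There is a random variable $\lambda\in[0,1]$ such that, for every $b:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\|b(v)\|<\infty$,*
$$\mathbb E\big[y_\theta\langle s,b(v)\rangle\big]=\mathbb E\big[y_\theta\langle \zeta,b(v)\rangle\big]=\mathbb E\big[\lambda\langle e_B,b(v)\rangle\big].$$
*If the probability of a close call is at least $\beta/2$, then $\mathbb E[\lambda\mathbf 1_{\mathcal E}]\ge\beta^2/40$ for every event $\mathcal E$ determined by $v$ with $\Pr[\mathcal E]\ge1-\beta/4$.*

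To interpret this, take $B=M$, fix $v$, and sort the vectors $s$ into two classes by the answer. The class centers differ along $Mv$. The population affects only the distance between them.

### 5.2 From Directions to Metrics

Since that distance is an unknown function of $v$, we must recover $M$ from the directions of the vectors $Mv$ alone.

**Lemma 6.** *Let $\alpha\in(0,1)$, $D\in\mathbb R^{d\times d}$ and $A,B\in\mathcal M_d$. Each of the following holds with probability at least $1-\alpha$:*

*(a) $c\alpha\|D\|_F\le\|Dv\|\le\sqrt{2K/\alpha}\,\|D\|_F$;*

*(b) $\sin\angle(Av,Bv)\ge c\alpha^3\|A-B\|_F/K$.*

Combining the two lemmas gives the properties used by Algorithm 1.

**Lemma 7.** *In the setting of Theorem 1, every $A\in\mathcal M_d$ satisfies*
$$\langle H_A,A\rangle=0,\qquad \langle\mathbb EH_A,M\rangle\ge\gamma\|A-M\|_F^2,\qquad\|\mathbb EH_A\|_F\le K\|A-M\|_F .$$
*Moreover, $S=\mathbb E[y\,s\,v^\top]$ has rank at most $r$, and $\langle S,\Pi M\rangle\ge\gamma\|\Pi M\|_F^2$ for every orthogonal projector $\Pi$.*

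The pooled moment $S$ finds the range of $M$, but it is generally not proportional to $M$. For example, take standard Gaussian items, $M=I/\sqrt d$, no noise, and ideal points that are centered Gaussian along the first axis. Then $\mathbb E[\lambda\mid v]$ decreases with $v_1^2/\|v\|^2$, so $S_{11}<S_{22}$. The projection in $H_A$ removes this bias, since $\mathbb EH_M=0$ for every population.

### 5.3 Generalization on a Fixed Catalog

Let $q_1,\dots,q_n$ be the questions in Theorem 2, and put
$$\nu=C_0\sqrt{\frac{dr\log n+\log(1/\delta)}{n}},\qquad \varepsilon_0=\frac{6\sqrt K\,\nu}{\gamma},$$
where $C_0$ is a large absolute constant. We assume $\nu\le\beta/4$, as Theorem 2 is trivial otherwise. Writing matrices as $LL^\top$ with $L\in\mathbb R^{d\times r}$ shows that $\mathcal M_r$ has a $(1/n)$-net $\mathcal N\subset\mathcal M_r$ in Frobenius norm with $\log|\mathcal N|\le Cdr\log n$.

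For $A\in\mathcal N$, call a finitely supported law $\mu$ of respondents *admissible for $A$* if:

- all its metrics are within $1/n$ of $A$; and
- its close-call probability, averaged over $q_1,\dots,q_n$, is at least $3\beta/4$.

Let $\mathcal C_A\subset[-1,1]^n$ be the closure of the set of vectors $(\mathbb E_{\theta\sim\mu}\,y_\theta(q_i))_{i\le n}$ over admissible $\mu$. This set is compact and convex, and its definition does not involve $Q$.

**Lemma 8.** *With probability at least $1-\delta$ over the questions, both of the following hold.*

*(a) For every respondent, the fraction of close calls among $q_1,\dots,q_n$ is within $\nu$ of its close-call probability under $Q$.*

*(b) If $A,B\in\mathcal N$ and $\|A-B\|_F\ge\varepsilon_0$, then $\|f-f'\|\ge\nu\sqrt n$ for all $f\in\mathcal C_A$ and $f'\in\mathcal C_B$.*

Two separated convex sets can be told apart by one linear statistic, however rich the sets are. This is why the unknown population does not slow the rate. It remains to control such a statistic under a random matching.

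**Lemma 9.** *Let $|a_{ij}|\le1$, let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and let $Y_i=a_{i\pi(i)}$. For every unit vector $w$ and $t>0$,*
$$\Pr\big[\langle w,Y-\mathbb EY\rangle\le-t\big]\le e^{-t^2/32}.$$

### 5.4 Bounding the Close-Call Rate

The last lemma converts a variance bound into the hypothesis of Theorems 1 and 2.

**Lemma 10.** *For every $M\in\mathcal M_d$ and every population, $\operatorname{cc}(M,\mathcal D)\ge c\,e^{-C\,V(M,\mathcal D)}$.*

### 5.5 Proofs of Theorems 1–3 and Proposition 4

**Proof of Theorem 1.** Two elements of $\mathcal M_d$ are at distance at most $\sqrt2$, so we may assume $n_0\ge d$.

*The subspace.* The vector $s$ is $1$-sub-Gaussian, being a conditional expectation of a standard Gaussian. For unit vectors $a,b$, the variable $y\langle a,s\rangle\langle b,v\rangle$ therefore has sub-exponential norm at most $C\sqrt K$. Bernstein's inequality and a union bound over two $\frac14$-nets of the sphere give $\mathbb E\|\hat S-S\|^2\le CKd/n_0$.

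Let $\Pi=I-P$. Since $S$ has rank at most $r$, we have $\|\Pi\hat S\|\le\|\hat S-S\|$, and so $\|\Pi S\|\le2\|\hat S-S\|$. By Lemma 7,
$$\gamma\|\Pi M\|_F^2\le\langle\Pi S,\Pi M\rangle\le2\|\hat S-S\|\sqrt r\,\|\Pi M\|_F .$$
Put $\rho=\|M-PMP\|_F$. The decomposition $M-PMP=\Pi M+PM\Pi$ is orthogonal, so $\rho^2\le2\|\Pi M\|_F^2$. Hence
$$\mathbb E\rho^2\le\frac{CKdr}{\gamma^2n_0}. \tag{3}$$

*The iteration.* Condition on $P$. Write $Z_t=P\operatorname{sym}(H_{A_t})P$, $\eta_t=2/(\gamma(t+1))$ and $\Delta_t=\|A_t-M\|_F$.

By induction $A_t=PA_tP$, so $\langle Z_t,A_t\rangle=\langle H_{A_t},A_t\rangle=0$. As $A_t\succeq0$,
$$\|[X_t]_+\|_F\ge\langle[X_t]_+,A_t\rangle\ge\langle X_t,A_t\rangle=1 .$$
Thus $A_{t+1}$ is obtained by projecting $X_t$ onto the positive semidefinite cone and then onto the unit ball. Both sets are convex and contain $M$, so
$$\Delta_{t+1}^2\le\|X_t-M\|_F^2=\Delta_t^2-2\eta_t\langle Z_t,M\rangle+\eta_t^2\|Z_t\|_F^2 .$$

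Given $A_t$, Lemma 7 yields
$$\mathbb E\langle Z_t,M\rangle=\langle\mathbb EH_{A_t},PMP\rangle\ge\gamma\Delta_t^2-K\rho\Delta_t\ge\frac\gamma2\Delta_t^2-\frac{K^2\rho^2}{2\gamma}.$$
The vector $e_{A_t}$ lies in the range of $P$, so $\|Z_t\|_F\le\|Ps\|\,\|Pv\|$. Jensen's inequality and the independence of $\zeta$ and $v$ give
$$\mathbb E\|Z_t\|_F^2\le\mathbb E\|P\zeta\|^2\,\mathbb E\|Pv\|^2\le Kr^2.$$

Therefore $R_t=\mathbb E[\Delta_t^2\mid P]$ satisfies
$$t(t+1)R_{t+1}\le(t-1)t\,R_t+\frac{2tK^2\rho^2}{\gamma^2}+\frac{4Kr^2}{\gamma^2}.$$
Summing over $t$ gives
$$R_{n_0+1}\le \frac{K^2\rho^2}{\gamma^2}+\frac{4Kr^2}{\gamma^2(n_0+1)}.$$
Taking expectations and using (3) completes the proof. ∎

**Proof of Theorem 2.** We first define the estimator. Let $Y\in\{\pm1\}^n$ be the observed answers, indexed by question. Discard every $A\in\mathcal N$ with $\mathcal C_A$ empty.

For each remaining pair with $\|A-B\|_F\ge\varepsilon_0$, fix a closest pair of points $f_A\in\mathcal C_A$ and $f_B\in\mathcal C_B$. Say that $A$ *beats* $B$ if $\|Y-f_A\|<\|Y-f_B\|$. Output an unbeaten candidate, or an arbitrary element of $\mathcal M_r$ if there is none.

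Assume the event of Lemma 8, and fix $M$ and the pool. Choose $A\in\mathcal N$ within $1/n$ of $M$. By Lemma 8(a), the pool equipped with $M$ is admissible for $A$. Each question receives a uniformly random user, so $\mathbb EY\in\mathcal C_A$.

Let $B$ be a remaining candidate with $\|A-B\|_F\ge\varepsilon_0$, and let $w=(f_A-f_B)/\|f_A-f_B\|$. By convexity, $\langle w,\mathbb EY-f_A\rangle\ge0$. If $A$ fails to beat $B$, then
$$\langle w,Y-\mathbb EY\rangle\le-\tfrac12\|f_A-f_B\|\le-\tfrac12\nu\sqrt n .$$
By Lemma 9, this happens for some $B$ with probability at most $|\mathcal N|e^{-n\nu^2/128}\le\delta$.

Otherwise $A$ is unbeaten, and every unbeaten candidate is within $\varepsilon_0$ of $A$. The error is then at most $\varepsilon_0+1/n\le7\sqrt K\nu/\gamma$. ∎

**Proof of Theorem 3.** Let $k=\min\{r,\lfloor d/2\rfloor\}$ and $p=k(d-k)\ge dr/6$. Give the rank-$k$ orthogonal projectors the metric $\|\Pi-\Pi'\|_F/\sqrt k$. For $t\in(0,1]$, their $t$-covering number lies between $(c_1/t)^p$ and $(c_2/t)^p$, with absolute constants $c_1,c_2$ (Pajor, 1998).

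Put $a=c_1/(16c_2)$. A maximal $at$-separated set has at least $16^p(c_2/t)^p$ points. Some ball of radius $t$ therefore contains $16^p$ of them, and their mutual distances lie in $[at,2t]$. We build one instance from each.

*(a)* Take $M=\Pi/\sqrt k$ and $u=0$. Given the question, $G\sim N(v^\top Mz,1)$. The Kullback–Leibler divergence between two instances is thus at most $T\|M-M'\|_F^2/2$.

*(b)* Take $M=(I+\Pi)/\sqrt{d+3k}$, which multiplies distances by a factor in $[1/\sqrt6,1]$. Choose the population so that $\sqrt2Mu\sim N(0,I/d)$.

Consider a user with $m\le d/2$ questions, and let $\Gamma$ be the Gram matrix of $v_1,\dots,v_m$. Given the questions, the gaps are Gaussian with means $v_j^\top Mz_j$ and covariance $\Gamma/d$. Averaging over the $z_j$ and then using rotation invariance, the divergence for this user is
$$\frac d2\sum_{j}\mathbb E\big[(\Gamma^{-1})_{jj}\|(M-M')v_j\|^2\big]=\frac{\|M-M'\|_F^2}{2}\sum_j\mathbb E\big[(\Gamma^{-1})_{jj}\|v_j\|^2\big].$$
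Here $1/(\Gamma^{-1})_{jj}$ is the squared distance from $v_j$ to the span of the other vectors. Each expectation on the right is therefore $1$ if $m=1$. Otherwise, with independent chi-squared variables, it equals
$$1+\mathbb E\big[\chi^2_{m-1}/\chi^2_{d-m+1}\big]=\frac{d-2}{d-m-1}\le2.$$

In both settings $V=2$ by (2), and the total divergence is at most $4Tt^2$. Choose $t^2=\min\{1,p\log2/(4T)\}$. By Fano's inequality, every test misidentifies a uniformly chosen instance with probability at least $1/2$. The claim follows. ∎

**Proof of Proposition 4.** For fixed $v$, the two answer probabilities have the forms $F(\langle Mv,z\rangle)$ and $\tilde F(\langle M'v,z\rangle)$, with $F$ strictly increasing. By Fubini's theorem, for a positive-measure set of $v$ they agree on a positive-measure set $E_v$ of $z$.

Suppose $Mv$ and $M'v$ are linearly independent for such a $v$. Choose a short vector $h\perp M'v$ with $\langle Mv,h\rangle\ne0$. By Steinhaus's theorem, some $z$ has both $z$ and $z+h$ in $E_v$. This contradicts the strict monotonicity of $F$.

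The polynomial $W_{MM'}$ of Appendix B thus vanishes on a set of positive measure, and hence everywhere. Inequality (5) there gives $M=M'$. ∎

## 6 Conclusions

Learning a shared metric does not require learning the users who share it. When questions are assigned at random, one comparison per user suffices for items in general position. For smoothed items from a known distribution and a constant close-call rate, the number of users needed is $\Theta(dr/\varepsilon^2)$. An unknown item distribution and an adversarial pool cost at most a logarithmic factor.

We leave open the sharp dependence on $K$ and $\beta$, and whether Theorem 2 can be achieved in polynomial time.

## Appendix A. Proof of Lemma 5

Write $v=v_0+\zeta^-$ and $z=z_0+\zeta$, where $\zeta^-=(g-g')/\sqrt2$ and $(v_0,z_0)$ is determined by $(\bar x,\bar x')$. Let $\mathcal G$ be the $\sigma$-field generated by $v_0,z_0,\zeta^-$ and $\theta$. Then $v$ is $\mathcal G$-measurable, and $\zeta$ is a standard Gaussian independent of $\mathcal G$.

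Almost surely $Bv\neq0$, and
$$G=\|Bv\|\big(\tau+\langle e_B,\zeta\rangle\big),\qquad\tau=\frac{\langle Bv,z_0-\sqrt2u\rangle+\xi}{\|Bv\|}, \tag{4}$$
where $\tau$ is $\mathcal G$-measurable.

For $N\sim N(0,1)$ and fixed $\tau$ we have $\mathbb E[N\operatorname{sign}(\tau+N)]=2\varphi(\tau)$. Given $\mathcal G$, the part of $\zeta$ orthogonal to $e_B$ is independent of the answer. Hence
$$\mathbb E[y_\theta\zeta\mid\mathcal G]=\lambda e_B,\qquad\lambda=2\varphi(\tau)\le1 .$$
This proves the second equality. The first holds because $y_\theta b(v)$ is a function of $(x,x',\theta)$ and $\mathbb E[\zeta\mid x,x',\theta]=s$.

Given $\mathcal G$, the probability of a close call is $\psi(\tau)=\int_{-1}^1\varphi(t-\tau)\,dt$. For $|t|\le1$ we have $(t-\tau)^2\ge\tau^2/2-1$, so
$$\psi(\tau)^2\le\frac{4e}{\sqrt{2\pi}}\,\varphi(\tau)\le\tfrac52\lambda .$$
Since $\mathbb E[\psi(\tau)\mathbf 1_{\mathcal E}]\ge\beta/2-\beta/4$, Jensen's inequality gives $\mathbb E[\lambda\mathbf 1_{\mathcal E}]\ge\frac25(\beta/4)^2=\beta^2/40$. ∎

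## Appendix B. Proofs of Lemmas 6 and 10

We use the following inequality of Carbery and Wright (2001, Theorem 8). If $f$ is a nonzero polynomial of degree at most $k$ in a standard Gaussian vector, then
$$\Pr\big[|f|\le t\,\mathbb E|f|\big]\le Ck\,t^{1/k}\qquad\text{for all }t>0.$$
We apply it conditionally on $v_0$.

**Proof of Lemma 6.** For (a), assume $D\ne0$. Since $\mathbb E[\|Dv\|^2\mid v_0]\ge\|D\|_F^2$, the case $k=2$ gives $\Pr[\|Dv\|\le c\alpha\|D\|_F]\le\alpha/2$. The upper bound follows from $\mathbb E\|Dv\|^2\le K\|D\|_F^2$ and Markov's inequality.

For (b), consider the quartic polynomial
$$W_{AB}(v)=\|Av\|^2\|Bv\|^2-\langle Av,Bv\rangle^2=\tfrac12\|Avv^\top B-Bvv^\top A\|_F^2 .$$
Let $U=\zeta^-(\zeta^-)^\top-I$. Given $v_0$, the matrix inside the norm is $AUB-BUA$ plus an affine function of $\zeta^-$. These two parts are orthogonal in $L^2$.

From $\mathbb E\,U_{ij}U_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ we obtain
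$$\mathbb E\|AUB\|_F^2=\|A\|_F^2\|B\|_F^2+\operatorname{tr}(A^2B^2),\qquad\mathbb E\langle AUB,BUA\rangle=\langle A,B\rangle^2+\operatorname{tr}(A^2B^2).$$
The trace terms cancel in the difference. Since $\langle A,B\rangle\in[0,1]$,
$$\mathbb E[W_{AB}(v)\mid v_0]\ge1-\langle A,B\rangle^2\ge\tfrac12\|A-B\|_F^2. \tag{5}$$

The case $k=4$ now gives $\sqrt{W_{AB}(v)}\ge c\alpha^2\|A-B\|_F$ with probability at least $1-\alpha/2$. By Markov's inequality, $\|Av\|\|Bv\|\le2K/\alpha$ with probability at least $1-\alpha/2$. The sine of the angle is the ratio of these two quantities. ∎

**Proof of Lemma 10.** By (4), $\mathbb E[G^2\mid\mathcal G]=\|Mv\|^2(\tau^2+1)$. Thus $\|Mv\|^2\tau^2\le4V$ with probability at least $3/4$. By Lemma 6(a), $\|Mv\|\ge c$ with probability at least $3/4$.

Hence $|\tau|\le C\sqrt V$ with probability at least $1/2$. On this event $\psi(\tau)\ge2\varphi(1+C\sqrt V)$, and the claim follows. ∎

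## Appendix C. Proof of Lemma 7

Write $\omega=\min\{1,\|Av\|\}$ and $\sigma=\sin\angle(Av,Mv)=\|(I-e_Ae_A^\top)e_M\|$. For any matrix $D$,
$$\langle H_A,D\rangle=y\,\omega\,\big\langle s,(I-e_Ae_A^\top)Dv\big\rangle .$$
This vanishes for $D=A$. By Lemma 5,
$$\langle\mathbb EH_A,D\rangle=\mathbb E\big[\lambda\,\omega\,\langle(I-e_Ae_A^\top)e_M,Dv\rangle\big]. \tag{6}$$

For $D=M$, the integrand is $\lambda\omega\|Mv\|\sigma^2\ge0$. Apply Lemma 6 three times with $\alpha=\beta/12$. With probability at least $1-\beta/4$,
$$\omega\ge c\beta,\qquad\|Mv\|\ge c\beta,\qquad\sigma\ge c\beta^3\|A-M\|_F/K .$$
The last part of Lemma 5 then gives $\langle\mathbb EH_A,M\rangle\ge c\beta^{10}K^{-2}\|A-M\|_F^2$.

Next, $\|Av\|\sigma$ is the distance from $Av$ to the line spanned by $Mv$. Thus $\omega\sigma\le\|(A-M)v\|$. By (6) and the Cauchy–Schwarz inequality,
$$|\langle\mathbb EH_A,D\rangle|\le\mathbb E\big[\|(A-M)v\|\,\|Dv\|\big]\le K\|A-M\|_F\|D\|_F .$$

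Finally, Lemma 5 gives $S=\mathbb E[\lambda e_Mv^\top]$, whose columns lie in the range of $M$. By Lemma 6(a), applied to $\Pi M$ and to $M$, and the last part of Lemma 5,
$$\langle S,\Pi M\rangle=\mathbb E\left[\lambda\,\frac{\|\Pi Mv\|^2}{\|Mv\|}\right]\ge c\,\beta^{9/2}K^{-1/2}\|\Pi M\|_F^2.$$
Both lower bounds have coefficient at least $\gamma$ when $c_0$ is small. ∎

## Appendix D. Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** We construct a separating vector from the unobserved variables $\zeta_i$. The estimator does not need to know it.

*The weights.* For distinct $A,B\in\mathcal N$, let
$$\omega=\min\{1,\|Av\|,\|Bv\|\},\qquad b(v)=\omega\,\frac{e_B-e_A}{\|e_B-e_A\|},\qquad w=\langle\zeta,b(v)\rangle,$$
with $b(v)=0$ if $e_A=e_B$. The sign of $yw$ is the nearest class-center decision for $y\zeta$ between the centers $e_A$ and $e_B$. Given $v$, the variable $w$ is a centered Gaussian with variance at most one. Let $w_i$ be its value on question $i$.

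*Uniform convergence.* A respondent is described by the $dr+d+1$ parameters $(L,u,\xi)$, its metric being $LL^\top$. Its answer to a fixed question, and whether that is a close call, are determined by the signs of polynomials of degree at most six.

By Warren's bound, $n\ge j$ polynomials of degree at most $k$ in $j$ variables realize at most $(8ekn/j)^j$ sign patterns (Goldberg and Jerrum, 1995). The answer patterns and the close-call patterns on $n$ questions therefore each number at most $J=\exp(Cdr\log n)$.

Let $F=\sup_\theta\big|\sum_i\big(w_iy_\theta(q_i)-\mathbb E[wy_\theta]\big)\big|$. For $0<t\le1/4$, symmetrization gives
$$\mathbb Ee^{tF}\le2J\,\mathbb E\exp\Big(2t^2\sum_iw_i^2\Big)\le2J(1-4t^2)^{-n/2}\le2Je^{4nt^2}.$$
Taking $t=\nu/8$ yields $\Pr[F>n\nu]\le2Je^{-n\nu^2/16}$. The same argument with unit weights applies to the close-call indicators. Also,
$$\Pr\Big[\sum_iw_i^2>4n\Big]\le e^{-n}\,\mathbb E\exp\Big(\tfrac14\sum_iw_i^2\Big)\le e^{-n/2}.$$

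Take a union bound over pairs in $\mathcal N$. For $C_0$ large, with probability at least $1-\delta$, part (a) holds and every pair satisfies $F\le n\nu$ and $\sum_iw_i^2\le4n$. We work on this event.

*Separation.* Let $\Delta=\|A-B\|_F\ge\varepsilon_0$, and let $\mu$ be admissible for $B$. By (a), its close-call probability under $Q$ is at least $\beta/2$. Let $\theta\sim\mu$ have metric $B'$, and draw a fresh question. We have
$$\langle e_B,b(v)\rangle=\tfrac12\omega\|e_B-e_A\|\ge\tfrac12\omega\sin\angle(Av,Bv),\qquad \omega\|e_{B'}-e_B\|\le2\|(B'-B)v\|.$$
Lemmas 5 and 6, used as in Appendix C, give
$$\mathbb E[wy_\theta]=\mathbb E\big[\lambda\langle e_{B'},b(v)\rangle\big]\ge\frac{c\beta^6\Delta}{K}-\frac{2\sqrt K}{n}\ge\gamma\Delta-2\sqrt K\nu .$$

Every $f'\in\mathcal C_B$ therefore satisfies
$$\frac1n\sum_iw_if'_i\ge\gamma\Delta-3\sqrt K\nu\ge\frac{\gamma\Delta}2.$$
By symmetry, every $f\in\mathcal C_A$ satisfies $\frac1n\sum_iw_if_i\le-\gamma\Delta/2$. The Cauchy–Schwarz inequality gives $\|f-f'\|\ge\gamma\Delta\sqrt n/2\ge\nu\sqrt n$. ∎

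**Proof of Lemma 9.** Order the indices so that $|w_1|\ge\dots\ge|w_n|$, and reveal $\pi(1),\pi(2),\dots$ in turn. Given the past, the conditional laws of $\pi$ for two values of $\pi(i)$ can be coupled by swapping position $i$ with a later position $j$. The swap changes $\langle w,Y\rangle$ by at most $2|w_i|+2|w_j|\le4|w_i|$.

The $i$th increment of the Doob martingale is thus at most $4|w_i|$ in absolute value. Azuma's inequality gives the claim. ∎
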